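# The Exact Coupling Margin of Large Leader-follower Networks of Single-input Agents with a Common Scalar LTI Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much uncertain coupling a large leader-follower network tolerates under its best linear time-invariant protocol, centralized protocols included. The agents are identical, have one input, and satisfy a nondegeneracy condition. Every edge carries the same scalar, stable, time-invariant uncertain operator. We assume that the normalized Laplacian spectrum has a limiting distribution and that its multiplicities are $o(N)$. The normalized optimal margin then converges, and its limit is characterized by a convex, infinite-dimensional feasibility problem. If the coupling matrix has rank $m$, the margin is asymptotically at least an explicit fraction $\theta\ge (m-1)/(m+1)$ of the complex stabilizability radius. This fraction depends only on $m$ and the spectral distribution, and it is sharp. Protocols that treat the Laplacian modes separately guarantee no positive fraction. On rings with boundedly spaced pinned agents, the limit is approached with communication range and cost bound independent of the network size.

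## I. Introduction

Networks of identical agents are usually controlled by decomposition. The Laplacian is diagonalized, and a gain is designed for the resulting modes [1]–[4]. Cheng and Ugrinovskii [5], [6] brought this method to leader-follower systems in which all physical links carry the same uncertain linear operator, bounded by an integral quadratic constraint (IQC). They obtained sufficient LMI conditions for tracking with a guaranteed cost. These conditions do not say how strong a coupling can be tolerated at all, or what is lost by designing mode by mode.

For norm criteria on spatially invariant systems, nothing is lost [7]. Breaking a symmetry can nevertheless help in other problems. Periodic compensators improve gain margins [8], and heterogeneity can stabilize networks [9].

When the shared operator is scalar and time-invariant, optimizing the margin is a $\mu$-synthesis problem with one repeated block [10]. Its model case is the spectral Nevanlinna–Pick problem. There it is known that interpolating the eigenvalues one at a time need not be optimal [11], [12]. The general criterion of [11] involves a nonconvex search over similarities, and more explicit solutions concern small sizes or special data [12], [13]. The matrix problem can be reduced to interpolation of characteristic polynomials [14]–[16]. To our knowledge, its large-size limit has not been determined.

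The main contribution of this paper is to determine that limit, and with it the optimal margin of a large network. We assume nondegenerate single-input agents and Laplacian multiplicities $o(N)$. The margin turns out to depend on the whole spectral distribution. It is asymptotically at least a sharp, agent-independent fraction of the coupling strength at which stabilizability is lost. For rank-two coupling this fraction is $5/9$ on paths and rings, and it is never below $1/3$. It equals $1$, for every rank, when the average degree is negligible compared with the largest degree. Decomposition can lose an arbitrarily large factor.

Our uncertainty class is the scalar, rational, time-invariant part of the class in [5]. We make no claim for time-varying or matrix-valued operators.

Two ideas come from complex analysis. The approximation of plurisubharmonic functions by $D^{-1}\log|\chi|$ through $\bar\partial$ estimates follows Duval and Sibony [17]. Here we also need the exact degree and exactly prescribed fibres. The balayage argument in Theorem 3 is familiar from weighted polynomial approximation [18].

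Section II sets up the problem and reduces it to interpolation. Section III contains the main results. Section IV treats paths and rings, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Graph theory and notation

Consider a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Put $M=N-1$. Let $\mu_1\le\dots\le\mu_M=\bar\mu$ be the nonzero eigenvalues of $\mathcal L$. The numbers $\xi_i=\mu_i/\bar\mu$ form the *normalized spectrum*. The pinning matrix $G\ne0$ is diagonal with entries $0$ or $1$, so $H=\mathcal L+G$ is positive definite.

We write $\Pi$ for the open right half-plane and $RH_\infty$ for the proper stable real-rational functions. The potential of a measure $\alpha$ is
$$U^\alpha(z)=\int\log|z-\lambda|\,d\alpha(\lambda).$$
We abbreviate plurisubharmonic to psh.

### B. Problem Formulation

The leader obeys $\dot x_0=Ax_0$, and the followers obey
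$$\dot x_i=Ax_i+B_1u_i+B_2\sum_j a_{ij}\,\varphi(x_j-x_i),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R .$$
The operator $\varphi$ starts from rest and belongs to
$$\Xi_r=\{\varphi\in RH_\infty:\ \|\varphi\|_\infty\le r\}.$$
It therefore satisfies the IQC $\int_0^t\|\varphi y\|^2\le r^2\int_0^t\|y\|^2$. The errors $e_i=x_i-x_0$ satisfy
$$\dot e=(I\otimes A)e+(I\otimes B_1)u-(\mathcal L\otimes B_2)\varphi e. \tag{1}$$

A *protocol* is any finite-dimensional LTI system, started from rest, that maps the relative measurements $(H\otimes I)e$ to $u$. The consensus protocols $u=(H\otimes K)e$ of [5] are examples. As in [5], the cost is
$$\mathcal J=\int_0^\infty\big(e'(H\otimes Q)e+R\|u\|^2\big)\,dt,\qquad Q>0,\ R>0.$$

**Problem 1.** Given $r$, find a protocol that internally stabilizes (1) for all $\varphi\in\Xi_r$ and gives $\sup_{\Xi_r}\mathcal J<\infty$ for every $e(0)$.

The *optimal margin* $r^*$ is the supremum of the $r$ for which Problem 1 is solvable. Since $H$ is invertible, we may regard protocols as acting on $e$.

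Write $B_2=EC$, where $E\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times n}$ and $m=\operatorname{rank}B_2\ge1$. Suppose that $A_0=A+B_1K_0$ is Hurwitz for some $K_0$. Define
$$T(s)=C(sI-A_0)^{-1}E,\qquad V(s)=C(sI-A_0)^{-1}B_1,$$
$$\delta(s)=\det[V,\ TV,\ \dots,\ T^{m-1}V].$$
At a simple zero $s_j$ of $\delta$, this controllability matrix has corank one. Its left kernel is spanned by a row $\ell_j$, and for some number $t_j$,
$$\ell_jV(s_j)=0,\qquad \ell_jT(s_j)=t_j\ell_j. \tag{2}$$

**Assumption 1.** The pair $(A,B_1)$ is stabilizable and $\delta\not\equiv0$. The finite zeros $s_1,\dots,s_q$ of $\delta$ with $\operatorname{Re}s\ge0$ are simple and lie in $\Pi$. All $t_j$ are nonzero.

If $q=0$, Lemma 1 below, applied to each mode, gives $r^*=\infty$. We therefore take $q\ge1$ and put $\tau=\max_j|t_j|$.

By the Hautus test, $(A-\eta B_2,B_1)$ is unstabilizable exactly when $\eta t_j=-1$ for some $j$. The corresponding left null vector is $\ell_jC(s_jI-A_0)^{-1}$. Hence the smallest modulus of a complex constant $\varphi$ that makes (1) unstabilizable is
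$$r_0=\frac1{\tau\bar\mu}.$$
We call $r_0$ the *stabilizability radius*.

Data indexed by $j$ are called *symmetric* if conjugate nodes carry conjugate data. We write $\beta_j$ for a symmetric family of proper stable rational functions with $\beta_j(s_k)=\delta_{jk}$. They can be chosen with any relative degree.

### C. Associated Interpolation Problem

Take a protocol that stabilizes (1) for $\varphi=0$. Replace the coupling term by an input $(I\otimes E)w$. Let $\mathbf T$ be the closed-loop map from $w$ to $(I\otimes C)e$, and put $F=\mathbf T\,(\mathcal L\otimes I_m)$. The *radius* $\rho$ of the protocol is the supremum over $\Pi$ of the spectral radius of $F(s)$.

The margin of the protocol is $1/\rho$, by the standard argument [10]. If $r\rho<1$, then $(I+\varphi F)^{-1}$ is stable and uniformly bounded over $\Xi_r$, so Problem 1 is solved. If $r\rho>1$, the maximum principle gives $0<\omega<\infty$ and an eigenvalue $\lambda$ of $F(i\omega)$ with $r|\lambda|>1$. A scaled all-pass function with $\varphi(i\omega)=-1/\lambda$ then destabilizes the loop.

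An orthogonal diagonalization of $\mathcal L$ splits off a zero mode, which $K_0$ stabilizes. The remaining modes are
$$\dot\varepsilon_i=A\varepsilon_i+B_1\hat u_i-\xi_iB_2\hat\varphi\,\varepsilon_i,\qquad \hat\varphi=\bar\mu\varphi. \tag{3}$$
We consider (3) for any list $X=(\xi_1,\dots,\xi_M)$ in $(0,1]$. Its loop matrix and radius are defined as above, with $\operatorname{diag}X$ in place of $\mathcal L$.

Let $\chi(s,z)$ be a monic polynomial in $z$ with coefficients in $RH_\infty$. Its *radius* is the supremum of $|z|$ over its zeros with $s\in\Pi$. Define $\gamma(X)$ as the infimum of the radii of such polynomials of degree $mM$ for which
$$\prod_{i=1}^M(z-t_j\xi_i)\ \text{ divides }\ \chi(s_j,z),\qquad j=1,\dots,q. \tag{4}$$

**Lemma 1.** Let Assumption 1 hold.

(a) If $X$ is the normalized spectrum, then $1/(\bar\mu r^*)\ge\gamma(X)\ge\tau$. In particular, $r^*\le r_0$.

(b) If the entries of a list $X$ are distinct and $\rho>\gamma(X)$, then (3) has a nominally stabilizing LTI controller of radius less than $\rho$.

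*Proof.* (a) In closed loop, $v=u-(I\otimes K_0)e$ equals $Yw$ for a stable $Y$. Thus
$$\mathbf T=I\otimes T+(I\otimes V)Y. \tag{5}$$
By (2), $(I\otimes\ell_j)F(s_j)=t_j\mathcal L\,(I\otimes\ell_j)$. So $\det(zI-t_j\mathcal L)$ divides $\det(zI-F(s_j))$. Also $F$ has rank at most $mM$. Hence $z^{-m}\det(zI-F/\bar\mu)$ is a polynomial satisfying (4). Finally, $\gamma(X)\ge\tau$ because $1\in X$.

(b) Every strictly proper stable $Y$ in (5) can be realized. With $E^+$ a left inverse of $E$, use
$$v=Y(I\otimes E^+)\big[(sI-I\otimes A_0)\varepsilon-(I\otimes B_1)v\big].$$
This is a well-posed interconnection of proper stable blocks whose nominal loop gain is zero. It remains to choose $Y$. Fix $\chi$ satisfying (4), with radius less than $\rho$.

*Step 1: achievable determinants.* Split $Y$ into $1\times m$ blocks $Y_{ki}$. Sylvester's determinant identity gives $\det(zI-F)=\det P$, where
$$P_{ki}=P^0_{ki}-\xi_iY_{ki}\operatorname{adj}(zI-\xi_iT)V,\qquad P^0=\operatorname{diag}_i\big(\det(zI-\xi_iT)\big).$$
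Let $P=z^mI+\sum_{k=1}^mP_k(s)z^{m-k}$ be any $M\times M$ matrix polynomial over $RH_\infty$. We claim that it arises in this way provided that, for a sufficiently large integer $l$:

1. column $i$ of $P(s_j,t_j\xi_i)$ vanishes for all $i,j$;
2. the coefficients of $P-P^0$ are $O(s^{-l})$ at infinity.

Write $\operatorname{adj}(zI-\xi_iT)V=W_i(s)(z^{m-1},\dots,1)'$. The matrix $W_i$ is the controllability matrix of $(\xi_iT,V)$ times a unit triangular matrix. So $\det W_i$ is a nonzero constant times $\delta$.

The rows of $\operatorname{adj}(t_jI-T(s_j))$ are multiples of $\ell_j$. Hence the rows of $W_i(s_j)$ represent polynomials that vanish at $t_j\xi_i$. As $W_i(s_j)$ has rank $m-1$, they span all such polynomials of degree less than $m$.

Let $y(s)$ be the coefficient row of $P^0_{ki}-P_{ki}$. By condition 1, $y(s_j)$ lies in the row space of $W_i(s_j)$. So $y\operatorname{adj}W_i$ vanishes at $s_j$, and $Y_{ki}=\xi_i^{-1}yW_i^{-1}$ has no pole there. Condition 2 makes it strictly proper. This proves the claim.

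*Step 2: condition 1.* We adapt the companion lifting of [14], [15]. Write
$$\chi=z^{mM}+\sum_{k=0}^{M-1}a_k(s,z)z^{mk},\qquad \deg_za_k<m.$$
Let $Z$ have ones on its superdiagonal, last row $-(a_0,\dots,a_{M-1})$, and zeros elsewhere. Then $\det(z^mI-Z)=\chi$. At each zero of $\chi$, the matrix $z^mI-Z$ annihilates $(1,z^m,\dots,z^{m(M-1)})'$.

Let $S_j$ have these vectors at $z=t_j\xi_i$ as its columns. It is an invertible Vandermonde matrix, since the $\xi_i$ are positive and distinct. At a real node, change the sign of one column if necessary, so that $d_j=\det S_j>0$.

There is a matrix function $S$ with $S,S^{-1}\in RH_\infty$ and $S(s_j)=S_j$. To construct it, factor each $S_j$, symmetrically, into $\operatorname{diag}(d_j,1,\dots,1)$ and transvections. Interpolate each transvection, together with its conjugate, by one that equals $I$ at the other nodes. Interpolate the $d_j$ by $\big(1+\sum_j(d_j^{1/k}-1)\beta_j\big)^k$, which is a unit of $RH_\infty$ for large $k$.

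Now $P=S^{-1}(z^mI-Z)S$ satisfies condition 1, and $\det P=\chi$.

*Step 3: condition 2.* Put $f=(1+\epsilon s)^{-l}$ and take $\beta_j=O(s^{-l})$. Replace $P_k$ by
$$f^kP_k+(1-f^k)P_k^0+\sum_j\big(1-f(s_j)^k\big)(P_k-P_k^0)(s_j)\,\beta_j .$$
The values at the nodes are unchanged, and condition 2 holds.

Since $P^0_k$ is strictly proper, the new coefficient differs from $f^kP_k$ by a term that tends to zero uniformly on $\Pi$ as $\epsilon\to0$. With coefficients $f^kP_k$, the roots of the determinant are those of $\chi$ multiplied by $f$, and $|f|\le1$. So the radius is less than $\rho$ for small $\epsilon$. ∎

## III. The Main Results

For $\rho>0$, let $\mathcal U_\rho$ be the set of psh functions $U$ on $\Pi\times\mathbb C$ such that $U(s,z)-\log|z|$ is pluriharmonic for $|z|>\rho$ and tends to $0$ as $z\to\infty$. This set is convex. Each slice $U(s,\cdot)$ is the potential of a probability measure $\nu_s$ on $|z|\le\rho$.

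If $\alpha$ is another probability measure on that disc, the minimum principle at $z=\infty$ gives
$$U(s,\cdot)\ge U^\alpha\quad\Longrightarrow\quad U(s,\cdot)=U^\alpha\ \text{ on }|z|>\rho. \tag{6}$$

The first theorem shows that interpolation by polynomials of large degree is governed by $\mathcal U_\rho$.

**Theorem 1.** Consider a sequence of symmetric families $(p_1,\dots,p_q)$ of monic polynomials of degree $D\to\infty$. Suppose that all their zeros lie in $|z|\le\rho$, and that the zero distribution of $p_j$ converges weakly to $\alpha_j$. Call $\chi$ an *interpolant* if it is monic of degree $D$ over $RH_\infty$ and $\chi(s_j,\cdot)=p_j$ for all $j$.

(a) If every family has an interpolant of radius at most $\rho$, then some $U\in\mathcal U_\rho$ satisfies $U(s_j,\cdot)\ge U^{\alpha_j}$ for all $j$.

(b) If such a $U$ exists and $\rho'>\rho$, then all but finitely many families have an interpolant of radius less than $\rho'$.

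*Proof.* We use two standard results.

- *Compactness and Hartogs' lemma* [19, §3.2]. A sequence of psh functions that is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence $U_D$ converging in $L^1_{\rm loc}$ to a psh function $U$. For compact $K$ and continuous $\psi$, one then has $\limsup\sup_K(U_D-\psi)\le\sup_K(U-\psi)$.
- *Hörmander's estimate* [20, Thm. 4.4.2]. Let $\Omega\subset\mathbb C^2$ be pseudoconvex, $\Psi$ psh, and $\sigma$ a $\bar\partial$-closed $(0,1)$-form. If the right side below is finite, then $\bar\partial v=\sigma$ has a solution with
$$\int_\Omega|v|^2e^{-\Psi}(1+|s|^2+|z|^2)^{-2}\le\int_\Omega|\sigma|^2e^{-\Psi}.$$

(a) The functions $U_D=D^{-1}\log|\chi|$ are psh and at most $\log(|z|+\rho)$. For $|z|>\rho$ they are pluriharmonic and at least $\log(|z|-\rho)$. So a subsequence converges to some $U\in\mathcal U_\rho$, with $\limsup U_D\le U$ at every point.

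On the slices, $U_D(s_j,\cdot)\to U^{\alpha_j}$ in $L^1_{\rm loc}(\mathbb C)$. The required inequality follows almost everywhere, and then everywhere by subharmonicity.

(b) Map $\Pi$ onto the unit disc by a real Cayley transform, and keep the letter $s$. By averaging, assume that $U(\bar s,\bar z)=U(s,z)$. Fix $\rho<\rho_1<\rho_2<\rho_3<\rho'$.

*Step 1: a kernel.* We construct $c>0$ and a continuous psh function $k(\lambda,z)$ on $\{|\lambda|<\rho_1\}\times\mathbb C$ with
$$k\ge\log|z-\lambda|+6c\ \ \text{for }|z|\le\rho_2,\qquad k=\log|z-\lambda|\ \ \text{for }|z|\ge\rho_3. \tag{7}$$

On $\{|\lambda|\le\rho_1,\ |z|\ge\rho_2\}$, put $y_t=1/(z-t\lambda)$ for $0\le t\le1$. These functions are uniformly bounded, and
$$y_{t'}=\frac{y_t}{1+(t-t')\lambda y_t}.$$
Moving $t$ from $1$ to $0$ in small steps and expanding in geometric series shows that $1/z$ is a uniform limit of polynomials in $\lambda$ and $y_1$.

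Approximate $\sqrt{\rho_2\rho_3}/z$ by such a polynomial $h$. We may require $|h|>a$ on $|z|=\rho_2$ for some $a>1$, and $|h|<1$ on $|z|\ge\rho_3$. After adding a small term, the leading term of $h$ in $y_1$ is a nonzero constant times $y_1^l$. Set
$$k=\log|z-\lambda|+\frac1l\begin{cases}\log\max(|h|,a),&|z|\le\rho_2,\\ \log\max(|h|,1),&|z|\ge\rho_2.\end{cases}$$
The two formulas agree near $|z|=\rho_2$. Locally, $e^{lk}$ is the maximum of the moduli of two polynomials with no common zero. So $k$ is continuous and psh, and (7) holds with $6c=l^{-1}\log a$.

*Step 2: a weight.* Let $U_\epsilon$ be the mollification of $U((1-\epsilon)s,z)$ by radial kernels of radius $\epsilon/4$ in each variable. It is smooth and psh for $|s|<1+3\epsilon/4$. Its slices are potentials of probability measures $\nu_s^\epsilon$ on $|z|\le\rho+\epsilon$. We take $\rho+\epsilon<\rho_1$.

As $\epsilon\to0$, the measure $\nu^\epsilon_{s_j}$ converges weakly to $\nu_{s_j}$. Indeed, for a test function $\psi\ge0$, the function $\int U(s,z)\psi(z)\,dz$ is finite and subharmonic in $s$. By upper semicontinuity and the submean inequality, it converges in mean to its value at $s_j$ on shrinking discs about $s_j$. The mollification in $z$ moves mass by less than $\epsilon$.

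Define
$$\Phi(s,z)=\int k(\lambda,z)\,d\nu^\epsilon_s(\lambda),\qquad g(s,z)=\int\log(1-\lambda/z)\,d\nu^\epsilon_s(\lambda).$$
The function $\Phi$ is continuous. It is the integral along the $\lambda$-fibres of $k\,dd^cU_\epsilon(s,\lambda)$, a form with compact support in $\lambda$. Fibre integration commutes with $dd^c$, and $dd^ck\wedge dd^cU_\epsilon\ge0$. So $\Phi$ is psh (compare [21]). By (7),
$$\Phi\ge U_\epsilon+6c\ \ \text{for }|z|\le\rho_2,\qquad \Phi=U_\epsilon\ \ \text{for }|z|\ge\rho_3. \tag{8}$$
For $|z|>\rho+\epsilon$ we have $\operatorname{Re}g=U_\epsilon-\log|z|$. The function $g$ is jointly holomorphic there, since $\partial_zg=2\partial_zU_\epsilon-1/z$ and $g(s,\infty)=0$.

*Step 3: an approximate interpolant.* Let $L_j(s)$ be the Lagrange polynomials of the nodes. For $|z|\ge\rho_1$ put
$$\eta_j(z)=D^{-1}\log\big(z^{-D}p_j(z)\big)-g(s_j,z),$$
with the branch that vanishes at infinity. By (6), $\eta_j\to0$ uniformly when $D\to\infty$ and then $\epsilon\to0$. Also $\Phi(s_j,\cdot)\to\int k\,d\nu_{s_j}$ uniformly on $|z|\le\rho_2$, and this limit is at least $U^{\alpha_j}+6c$.

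Fix $\epsilon$ so small that $\Phi(s_j,\cdot)\ge U^{\alpha_j}+5c$ on $|z|\le\rho_2$, and $|\sum_jL_j\eta_j|\le c$ for $|s|\le2$ and all large $D$. By Hartogs' lemma, for large $D$,
$$|p_j(z)|\le e^{D(\Phi(s_j,z)-4c)},\qquad |z|\le\rho_2. \tag{9}$$

We now work on $\Omega=\{|s|<1+\epsilon/2\}\times\mathbb C$. Implied constants do not depend on $D$. The function
$$f=z^D\exp\Big(Dg+D\sum_jL_j\eta_j\Big)$$
is holomorphic and zero-free for $|z|>\rho_1$, and $f(s_j,\cdot)=p_j$. By (8),
$$|f|\le e^{D(\Phi-5c)},\qquad \rho_1\le|z|\le\rho_2. \tag{10}$$

Choose disjoint discs $\Delta_j$ about the nodes on which $\Phi(\cdot,z)$ oscillates by at most $c$ whenever $|z|\le\rho_2$. Let $\omega_j(s)$ be a smooth cutoff supported in $\Delta_j$ and equal to $1$ near $s_j$. Let $\omega(z)$ be a smooth cutoff equal to $0$ near $\{|z|\le\rho_1\}$ and to $1$ for $|z|\ge\rho_2$. Put
$$f_0=\omega f+(1-\omega)\sum_j\omega_jp_j,\qquad b(s)=\prod_j(s-s_j).$$
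Then $f_0(s_j,\cdot)=p_j$, and
$$\bar\partial f_0=\Big(f-\sum_j\omega_jp_j\Big)\bar\partial\omega+(1-\omega)\sum_jp_j\,\bar\partial\omega_j .$$
Since $f-p_j$ vanishes at $s=s_j$, the form $\sigma=\bar\partial f_0/b$ is smooth and $\bar\partial$-closed. It is supported in $|z|\le\rho_2$. Use (9) and (10), and apply the maximum principle to $(f-p_j)/b$ on $\Delta_j$. This gives
$$|\sigma|=O\big(e^{D(\Phi-3c)}\big).$$

*Step 4: correction.* Solve $\bar\partial v=\sigma$ with the weight $\Psi=2D\Phi$. The solution is smooth, and its weighted squared norm is $O(e^{-6cD})$. Hence $\chi_0=f_0-bv$ is holomorphic on $\Omega$, and $\chi_0(s_j,\cdot)=p_j$.

For $|z|>\rho_3$, the function $vz^{-D}e^{-Dg}$ is holomorphic, with modulus $|v|e^{-D\Phi}$. It is square integrable against $|z|^{-4}$, so its Laurent series has no positive powers of $z$. By the mean value inequality and the maximum principle, it is $O(e^{-3cD})$ for $|s|\le1+\epsilon/4$ and $|z|\ge\rho'$. On that set,
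$$|\chi_0/f-1|=O(e^{-2cD})<\tfrac12$$
for large $D$. Averaging $\chi_0(s,z)$ with $\overline{\chi_0(\bar s,\bar z)}$ preserves this bound and the values at the nodes.

Thus $\chi_0$ is a polynomial of degree $D$ in $z$, with all its zeros in $|z|<\rho'$. Its leading coefficient is zero-free and equals $1$ at the nodes. Divide by that coefficient. Finally, approximate the remaining coefficients on $|s|\le1$ by real polynomials in $s$ with the same values at the nodes. The inverse Cayley transform gives the required interpolant. ∎

We now return to networks.

**Assumption 2.** Along the sequence of networks considered, $N\to\infty$. The empirical distribution of the normalized spectrum converges weakly to a measure $\nu$ on $[0,1]$. The largest multiplicity of a Laplacian eigenvalue is $o(N)$.

The last condition is automatic if $\nu$ has no atoms.

Let $\Gamma(\nu)$ be the infimum of the numbers $\rho\ge\tau$ for which there exist $U\in\mathcal U_\rho$ and probability measures $\sigma_j$ on $|z|\le\rho$ with
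$$mU(s_j,z)\ \ge\ \int\log|z-t_j\xi|\,d\nu(\xi)+(m-1)U^{\sigma_j}(z)\qquad\text{for all }j,\ z. \tag{11}$$
For fixed $\rho$, this is a convex condition on $(U,\sigma_1,\dots,\sigma_q)$.

**Theorem 2.** Under Assumptions 1 and 2,
$$\lim\ \bar\mu\,r^*=\frac1{\Gamma(\nu)} .$$
Suppose in addition that $\nu$ has no atoms, and let $0<\hat r<1/\Gamma(\nu)$. Then, for large $N$, Problem 1 with $r=\hat r/\bar\mu$ is solved by a protocol that couples the modes only in groups of bounded size. It guarantees
$$\sup_{\Xi_r}\mathcal J\le c_0(1+\bar\mu)\|e(0)\|^2,$$
where $c_0$ does not depend on $N$.

*Proof.* *Upper bound on the margin.* Using $K_0$ alone gives $\bar\mu r^*\ge1/\|T\|_\infty$. Let $\rho>\liminf1/(\bar\mu r^*)$. By Lemma 1(a), $\rho\ge\tau$, and along a subsequence there are polynomials of radius at most $\rho$ that satisfy (4).

If $m\ge2$, pass to a further subsequence on which the other $(m-1)M$ roots at each $s_j$ have a limiting distribution $\sigma_j$. Theorem 1(a) gives (11). Hence $\Gamma(\nu)\le\rho$.

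*Lower bound on the margin.* We first show that any lists $X$ in $(0,1]$, with lengths tending to infinity and distributions tending to $\nu$, satisfy
$$\limsup\gamma(X)\le\Gamma(\nu). \tag{12}$$
Take a solution of (11), and make it symmetric by averaging. At each node, supplement the roots $t_j\xi_i$ symmetrically by $(m-1)M$ points of the disc whose distribution tends to $\sigma_j$. Then Theorem 1(b) gives (12).

Now sort the normalized spectrum and deal it cyclically into $l$ groups, where $l$ is the largest multiplicity. Each group has distinct entries and length $M/l+O(1)\to\infty$. Its distribution function differs from that of the whole spectrum by $O(l/M)$. So (12) applies to the worst group of each network. Lemma 1(b) supplies a controller for every group, and the limit formula follows.

*Uniform cost.* Suppose that $\nu$ has no atoms. The distribution functions of the spectra then converge uniformly. By (12), there are $M_0$ and $\eta\in(0,1)$ with the following property: every list of length at least $M_0$ whose distribution function is within $\eta$ of that of $\nu$ has $\gamma(X)<1/\hat r$.

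Choose $\xi_0>0$ with $\hat r\xi_0\|T\|_\infty<1$ and $\nu([0,\xi_0])<\eta/8$. Control the modes with $\xi_i\le\xi_0$ by $K_0$ alone. Fix an integer $M_1\ge\max(M_0,8/\eta)$. Deal the other $M'$ modes cyclically into $\lfloor M'/M_1\rfloor$ groups.

For large $N$, each group has $M_1$ or $M_1+1$ entries and is within $\eta$ of $\nu$. Consecutive entries of a group enclose at least a fraction $1/(3M_1)$ of the spectrum. Since the distribution function of $\nu$ is uniformly continuous, these entries are separated by a fixed $d>0$.

The $d$-separated lists in $[\xi_0,1]$ that have these lengths and are within $\eta$ of $\nu$ form a compact set. By Lemma 1(b), each has a controller of radius less than $1/\hat r$. The same controller works on a closed neighbourhood of the list, so finitely many controllers suffice.

It follows that $(I+\hat\varphi F)^{-1}$ is bounded uniformly over all groups and all $\|\hat\varphi\|_\infty\le\hat r$. So are the closed-loop maps from initial states, state disturbances and measurement errors to $(\varepsilon,\hat u)\in L_2$. The cost bound follows from orthogonality and $\|H\|\le1+\bar\mu$. ∎

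The number $\Gamma(\nu)$ depends on the agents. The worst case of $\tau/\Gamma(\nu)$ has a closed form. Define
$$\theta_m(\nu)=\sup\Big\{\theta\in[0,1):\ \int\frac{1+\theta\xi}{1-\theta\xi}\,d\nu(\xi)\le m\Big\}.$$
Since $\xi\le1$, we have $\theta_m(\nu)\ge(m-1)/(m+1)$.

We say that a protocol *decouples* an eigenvector $\psi$ of $\mathcal L$ if it maps errors of the form $\psi\otimes\varepsilon(t)$ to inputs of the form $\psi\,\hat u(t)$. Every mode-by-mode design does this for a basis of eigenvectors. The protocol $u=(H\otimes K)e$, even with a dynamic $K$, decouples every common eigenvector of $\mathcal L$ and $G$.

**Theorem 3.** Let Assumption 2 hold, and fix $m\ge1$.

(a) For all agents that satisfy Assumption 1 with $\operatorname{rank}B_2=m$,
$$\theta_m(\nu)\ \le\ \lim\frac{r^*}{r_0}\ \le\ 1 .$$

(b) For every $\epsilon_0>0$, there are such agents with $\lim r^*/r_0\le\theta_m(\nu)+\epsilon_0$. For these agents, on any network, a protocol that decouples an eigenvector with eigenvalue $\mu>0$ has margin at most $\epsilon_0r_0\bar\mu/\mu$.

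*Proof.* By Theorem 2, the limit exists and equals $\tau/\Gamma(\nu)\le1$.

(a) Take a positive $\theta$ in the set that defines $\theta_m(\nu)$, and put $\rho=\tau/\theta$. Let $\alpha$ be normalized arc length on $|z|=\rho$. Sweep the distribution of $t_j\xi$ onto this circle, and call the result $\hat\nu_j$. Its density with respect to $\alpha$ is
$$\int\frac{\rho^2-|t_j\xi|^2}{|z-t_j\xi|^2}\,d\nu\ \le\ \int\frac{1+\theta\xi}{1-\theta\xi}\,d\nu\ \le\ m .$$
Hence $m\alpha=\hat\nu_j+(m-1)\sigma_j$ for a probability measure $\sigma_j$.

Sweeping replaces a potential inside the disc by its harmonic majorant, and leaves it unchanged outside. So (11) holds with $U(s,z)=U^\alpha(z)=\log\max(|z|,\rho)$. Thus $\Gamma(\nu)\le\tau/\theta$.

(b) *The agents.* For $q>m$ and $0<\epsilon<1$, put
$$t_j=e^{2\pi ij/q},\qquad s_j=1+\epsilon t_j .$$
Let $b_0=(s+1)^{-q-1}\prod_j(s-s_j)$. Let $t\in RH_\infty$ be strictly proper with $t(s_j)=t_j$.

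For $m=1$, take $T=t$ and $V=b_0$. For $m\ge2$, take $V=(s+1)^{-1}(1,0,\dots,0)'$, and let the nonzero entries of $T$ be
$$T_{k+1,k}=\frac1{s+1}\quad(1\le k\le m-2),\qquad T_{m,m-1}=b_0,\qquad T_{m,m}=t .$$
Then $\delta$ is $b_0$ times a power of $1/(s+1)$, and (2) holds with $\ell_j=(0,\dots,0,1)$.

Choose a stable realization of $[T\ V]$, and take $K_0=0$. If necessary, add stable unobservable and uncontrollable states so that $E$ and $C$ have rank $m$. Assumption 1 then holds, and $\tau=1$.

*The optimal margin.* If $\theta_m(\nu)=1$, there is nothing to prove. Otherwise fix $\theta\in(\theta_m(\nu),1)$ with $\theta\le\theta_m(\nu)+\epsilon_0$. Suppose that (11) is solvable for some $\rho<1/\theta$. For $|z|=1/\theta$, consider
$$\Lambda(s,z)=\operatorname{Re}\,(4z\,\partial_zU-1)=\int\operatorname{Re}\frac{z+\lambda}{z-\lambda}\,d\nu_s(\lambda).$$
This function is positive and harmonic in $s$. Its average over $z$ is $1$. Harnack's inequality on $|s-1|<1$, together with (6) and (11), gives
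$$m\,\frac{1+\epsilon}{1-\epsilon}\,\Lambda(1,z)\ \ge\ \max_j\ m\Lambda(s_j,z)\ \ge\ \max_j\int\operatorname{Re}\frac{z+t_j\xi}{z-t_j\xi}\,d\nu(\xi).$$
As $q\to\infty$, the right side tends uniformly in $z$ to $\int\frac{1+\theta\xi}{1-\theta\xi}\,d\nu$, which exceeds $m$. Fix a large $q$. Averaging over $z$ then gives a contradiction for all small $\epsilon$. Hence $\tau/\Gamma(\nu)\le\theta$.

*Decoupling protocols.* If $\psi$ is decoupled, then $\psi\otimes\mathbb C^m$ is invariant under $F$. Let $z^m+\sum_{k=1}^ma_k(s)z^{m-k}$ be the characteristic polynomial of $F/\mu$ on this subspace, and let $\rho$ be its radius. By (2) and (5),
$$1+\sum_{k=1}^ma_k(s_j)t_j^{-k}=0 .$$
The Schwarz lemma gives $|a_k(s_j)-a_k(1)|\le2\epsilon\binom mk\rho^k$. Since $q>m$, each $t_j^{-k}$ averages to zero over $j$. Averaging the displayed identity therefore yields
$$\rho\ge(2\epsilon)^{-1/m}-1. \tag{13}$$
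The margin is at most $1/(\mu\rho)=r_0\bar\mu/(\mu\rho)$. The claim follows for small $\epsilon$. ∎

If the ratio of the average degree to the largest degree tends to zero, then $\nu=\delta_0$ and $\theta_m(\nu)=1$. Under Assumptions 1 and 2, the margin of such networks approaches the stabilizability radius for every rank. For $m=1$ and $\nu\ne\delta_0$, on the other hand, $\theta_1(\nu)=0$.

The next theorem gives an explicit network size at which a constant fraction is reached. Put $\kappa=\sup_{s\in\Pi}\sum_j|\beta_j(s)|$.

**Theorem 4.** Let Assumption 1 hold with $m\ge2$. If $\mathcal L$ has simple spectrum and $N-1\ge4\ln\kappa$, then $r^*\ge r_0/6$.

*Proof.* Put $\pi_j(\zeta)=\prod_i(1-\zeta t_j\xi_i)$. Let $h_j$ be the Taylor polynomial of degree $M$ of $1/\pi_j$. The $k$th Taylor coefficient of $1/\pi_j$ has modulus at most $\binom{M+k-1}{k}\tau^k\le2^{M+k-1}\tau^k$. So for $|\zeta|\le1/(6\tau)$,
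$$|h_j\pi_j-1|\le\Big(\frac76\Big)^M\sum_{k>M}2^{M+k-1}6^{-k}=\frac14\Big(\frac79\Big)^M\le\frac1{4\kappa}.$$
Thus $f(s,\zeta)=1+\sum_j\beta_j(s)\big(h_j(\zeta)\pi_j(\zeta)-1\big)$ has no zero with $s\in\Pi$ and $|\zeta|\le1/(6\tau)$.

The degree of $f$ in $\zeta$ is at most $2M\le mM$, and $f(s,0)=1$. Hence $\chi=z^{mM}f(s,1/z)$ is monic, satisfies (4), and has radius at most $6\tau$. Lemma 1(b) completes the proof. ∎

## IV. Example

Consider unweighted paths and rings. Here $\bar\mu\to4$, and $\nu$ is the arcsine law on $[0,1]$. Since $\int(1-\theta\xi)^{-1}d\nu=(1-\theta)^{-1/2}$,
$$\theta_m(\nu)=1-\frac4{(m+1)^2}.$$
This is $5/9$ for rank two and $3/4$ for rank three.

For a finite instance, take the agents of Theorem 3(b) with $m=2$, $q=3$ and $\epsilon=10^{-6}$. Place them on a path with every agent pinned. By (13), every consensus protocol of [5] has margin below $r_0/706$, and so does every mode-by-mode protocol.

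Choosing normalized Blaschke products for the $\beta_j$ gives $\kappa\le4(1+\epsilon)^2/\epsilon^2$. A path has simple spectrum, so Theorem 4 gives $r^*\ge r_0/6$ for all $N\ge118$. Mixing the modes improves the margin by a factor of more than $100$.

On rings, the improvement does not require centralized control.

**Corollary 1.** Let Assumption 1 hold. Consider unweighted rings in which every agent is within a fixed distance of a pinned agent. Let $r<1/(4\Gamma(\nu))$, where $\nu$ is the arcsine law. For large $N$, Problem 1 is solved by a protocol in which each input uses only measurements within a fixed distance. It guarantees $\sup_{\Xi_r}\mathcal J\le c_0\|e(0)\|^2$. Neither the distance nor $c_0$ depends on $N$.

*Proof.* Cut the ring into arcs with first nodes $a_k$ and lengths $l_k\in\{l,l+1\}$. We use the orthonormal local cosine basis $w_kc_{kj}$ of Coifman and Meyer [22], [23, Ch. 8], where
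$$c_{kj}(i)=\sqrt{2/l_k}\,\cos\big(\omega_{kj}(i-a_k+\tfrac12)\big),\qquad \omega_{kj}=\pi(j+\tfrac12)/l_k,\qquad 0\le j<l_k .$$
The window $w_k$ is supported on arc $k$ and its two neighbours, and has Lipschitz constant $O(1/l)$.

Let $\tilde{\mathcal L}$ be diagonal in this basis, with eigenvalues $2-2\cos\omega_{kj}$. Write a vector as $f=\sum_kw_kf_k$, where $f_k$ is a combination of the $c_{kj}$. Then
$$(\mathcal L-\tilde{\mathcal L})f=\sum_k[\mathcal L,w_k]f_k .$$
Each commutator has norm $O(1/l)$, and their supports have bounded overlap. By the reflection symmetries of the cosines, the norm of $f_k$ near arc $k$ is at most a constant times the norm of its coefficients. Hence $\|\mathcal L-\tilde{\mathcal L}\|=O(1/l)$.

As $l\to\infty$, the eigenvalues in each window, divided by $4$, have limiting distribution $\nu$. The uniform cost argument of Theorem 2 applies to these lists. It gives a controller for each window of the system with coupling matrix $\tilde{\mathcal L}$. The closed-loop gains are bounded independently of $l$, $N$ and $\varphi\in\Xi_r$.

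The pinning hypothesis keeps the spectrum of $H$ in a fixed compact subset of $(0,\infty)$. So a polynomial $p$, independent of $N$, makes $\|p(H)H-I\|$ as small as desired. Feed the window controllers with $(p(H)H\otimes I)e$, which is computed from nearby measurements.

The true closed loop differs from the designed one by the disturbance $((\tilde{\mathcal L}-\mathcal L)\otimes B_2)\varphi e$ and the measurement error $((p(H)H-I)\otimes I)e$. For large fixed $l$ and suitable $p$, the small gain theorem gives stability and the cost bound. ∎

## V. Conclusions

For nondegenerate single-input agents with a common scalar LTI coupling, the optimal margin of a large network with Laplacian multiplicities $o(N)$ is determined by a convex condition on the spectral distribution. Its worst-case ratio to the stabilizability radius is exactly $\theta_m(\nu)$. Protocols that preserve the modal decomposition can fall short of this by any factor.

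The protocols constructed here may have high order and large gains, and the cost constant depends on the agents and on the target margin. We have not treated multi-input agents, matrix-valued or time-varying coupling, or graphs with multiplicities proportional to $N$, such as complete graphs.
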